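\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Stein's threshold on Fisher manifolds]{Stein's threshold on Fisher manifolds:\\
three experiments, Hilbert's fourth problem, and exponential families with no shrinkage prior}
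\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For prediction under Kullback--Leibler loss, Komaki (2006) improved
asymptotically on the Jeffreys prior by shrinkage priors, which exist exactly
when the Fisher manifold of the model is non-parabolic. For $d$ normal means this
is Stein's condition $d\ge3$. We determine what remains of that threshold in
general exponential families, with no assumption of curvature or symmetry.
(A)~Three independent exponential families always admit a shrinkage prior when
treated jointly. So do two log-concave families with at least four parameters
between them. The reason is a lower bound on the area of closed hypersurfaces that
holds in every exponential family. (B)~Both statements are sharp, and dimension
alone forces nothing. In every dimension the family
$\exp(\theta\cdot x-\norm x_\infty^2/2)$ has no shrinkage prior, and the
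predictive density of its improper Jeffreys prior is admissible at every sample
size. (C)~The threshold $d\ge3$ does hold when the Fisher metric is comparable to
a Finsler metric for which straight segments are shortest paths. This covers
generalized linear models with a fixed design, centred Gaussian graphical and
linear covariance models, and the families generated by convex bodies. In (A) and
(C), if the manifold is complete, the Jeffreys predictive density is inadmissible
at every sample size at which it is defined.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n,Y$ be independent with density $p_\theta$,
$\theta\in\Theta\subset\R^d$. The problem is to estimate the density of $Y$ from
$X_1,\dots,X_n$ under Kullback--Leibler loss. The Fisher metric $g$ makes $\Theta$
a Riemannian manifold, whose volume measure $\pi$ is the Jeffreys prior. Komaki
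\cite{komaki2006} showed, under the usual regularity conditions, that replacing
$\pi$ by $u^2\pi$ lowers the risk of the Bayesian predictive density by
\begin{equation}\label{eq:komaki}
-\frac{2}{n^2}\,\frac{\Delta_gu}{u}+o(n^{-2}).
\end{equation}
Call $u^2\pi$ a \emph{shrinkage prior} if $u$ is smooth, positive and
superharmonic but not harmonic. One exists precisely when $(\Theta,g)$ is
non-parabolic, that is, when its Brownian motion is transient. For normal means
the manifold is flat $\R^d$, and this is the threshold $d\ge3$ of Stein
\cite{stein1956} and Brown \cite{brown1971}.

The criterion does not say which models are non-parabolic. The general
sufficient condition in \cite{komaki2006} is a sign condition on the sectional
curvature, and exponential families can have sectional curvature of any value
\cite{cortes2026}. Shrinkage priors have therefore been constructed model by
model, for instance for Poisson, Wishart, autoregressive and gamma models
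\cite{komaki2004,komaki2009,tanakakomaki2008,likomaki2026}. Roshka
\cite{roshka2026} recently set Komaki's criterion beside Brown's and built priors
whose behaviour is not detected by Brown's radial tests. That note ends by asking
whether there are counterparts on Fisher manifolds, separating the existence of a
shrinkage prior from the growth of spheres
\cite[Section~7 and Appendix~A]{roshka2026}.

Behind this lies the question of which geometries a statistical model can have.
Curved models have them all: by Nash's embedding theorem every Riemannian metric
is the Fisher metric of a nonlinear normal regression. Full exponential families
are far more rigid, and one might expect Stein's threshold to hold for all of
them. We show that it does, provided one counts independent experiments and not
parameters.

\begin{itemize}[leftmargin=2em,itemsep=3pt]
\item[(A)] \emph{Three experiments always suffice} (Theorem~\ref{thm:A}). A
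product of three or more exponential families is non-parabolic, whatever their
base measures. So is a product of two log-concave families of total dimension at
least four. Both facts come from a universal constraint: the Fisher manifold of
an exponential family has no cusps (Proposition~\ref{prop:cusp}).
\item[(B)] \emph{Nothing less suffices} (Theorem~\ref{thm:B}). For one or two
experiments of any dimensions there are explicit families with no shrinkage
prior, and they can be taken log-concave whenever (A) permits. Their Jeffreys
priors are improper, yet the predictive densities are admissible for every $n$. A
two-parameter family has no shrinkage prior although its spheres grow
exponentially (Proposition~\ref{prop:banana}). This gives the separation asked
about in \cite{roshka2026}.
\item[(C)] \emph{Straight lines restore the dimension count}
(Theorem~\ref{thm:C}). If the Fisher metric is comparable to a solution of
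Hilbert's fourth problem, it satisfies the Euclidean isoperimetric inequality up
to a constant, and so is non-parabolic for $d\ge3$. In particular the Jeffreys
predictive density of every centred Gaussian graphical model with at least three
parameters is inadmissible (Corollary~\ref{cor:models}).
\end{itemize}

Table~\ref{tab:summary} collects the thresholds. Models with a finite sample
space are known to have no Stein effect in finite samples \cite{gutmann1982}.
The examples in (B) are of a different kind: they have complete manifolds of
infinite volume, and the effect is absent asymptotically as well.

\begin{table}[ht]
\caption{When every product of $k$ models from a class, of total dimension $d$,
has a shrinkage prior.}
\label{tab:summary}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
class & $k=1$ & $k=2$ & $k\ge3$\\
\midrule
exponential families & for no $d$ & for no $d$ & always\\
log-concave exponential families & for no $d$ & iff $d\ge4$ & always\\
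projective models (Section~\ref{sec:projective}) & iff $d\ge3$ & iff $d\ge3$ & always\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\textit{Organization.}} Section~\ref{sec:prelim} gives the definitions
and two lemmas that carry the geometry over to finite samples.
Sections~\ref{sec:three}, \ref{sec:examples} and~\ref{sec:projective} prove (A),
(B) and (C). Section~\ref{sec:discussion} states what is left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
A \emph{model} is a family of positive probability densities $p_\theta$, indexed
by a convex open set $\Theta\subset\R^d$, such that $\theta\mapsto\sqrt{p_\theta}$
is a smooth immersion into $L^2$. The Fisher metric $g$ is four times the induced
metric. We write $\abs v_\theta$ for its norm. The symbols $\dist$, $\area$,
$\abs{\nabla u}$ and $\norm u_q$ refer to $g$ and $\pi$; when $d=1$, area is
counting measure. The Hellinger distance
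$H(\theta,\theta')=\norm{\sqrt{p_\theta}-\sqrt{p_{\theta'}}}_{L^2}$ is at most
$\frac12\dist(\theta,\theta')$. A \emph{domain} is an open set
$\Omega\Subset\Theta$ with smooth boundary, not necessarily connected. Constants
$c_d,C_d>0$ depend only on $d$; those implied by $\lesssim$ may depend on the
model.

An \emph{exponential family} has densities
$p_\theta(x)=e^{\theta\cdot x-\psi(\theta)}$ with respect to a measure $\nu$ on
$\R^d$ not carried by an affine hyperplane. Its parameter set $\Theta$ is the
interior of $\{\psi<\infty\}$, assumed nonempty. Then $g=D^2\psi$ is the
covariance matrix of $X$. The family is \emph{log-concave} if $\nu$ has a
log-concave Lebesgue density. A \emph{product} of models consists of independent
experiments with separate parameters. Its Fisher manifold is the Riemannian
product.

\subsection{Parabolicity}
We use the following standard facts \cite[Thms.~5.1 and~7.3]{grigoryan1999}. A
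connected Riemannian manifold, complete or not, is non-parabolic if and only if
balls have positive capacity. Equivalently, for some nonzero
$0\le f\in C_c^\infty$,
\begin{equation}\label{eq:transient}
\Bigl(\int fu\dd\pi\Bigr)^2\lesssim\norm{\nabla u}_2^2
\qquad(u\in C_c^\infty).
\end{equation}
In that case the Green potential of $f$ gives a shrinkage prior. On a parabolic
manifold every positive superharmonic function is constant. A complete manifold
whose balls about some point have volume $O(r^2\log r)$ is parabolic.

\subsection{Finite samples}
Put $m_n(x)=\int\prod_{i\le n}p_\theta(x_i)\dd\pi$. If $m_n<\infty$ almost
everywhere, the \emph{Jeffreys predictive density}
$\hat p_n(y\mid x)=m_{n+1}(x,y)/m_n(x)$ is \emph{defined}. The risk of a
predictive density $q$ is $R(\theta,q)=E_\theta\KL(p_\theta\,\|\,q(\cdot\mid X))$,
and admissibility is among all predictive densities.

The next two lemmas are tools, proved by classical methods. The first uses a
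Markov chain of the kind introduced by Eaton \cite{eaton1992} and moved to the
sample space by Hobert and Robert \cite{hobertrobert1999}; see
\cite{likomaki2026} for Markov potentials in gamma models. The second is Blyth's
method, used for normal prediction in \cite{bgx2008}.

\begin{lemma}[inadmissibility]\label{lem:inadm}
If the Fisher manifold of a model is complete and non-parabolic, then $\hat p_n$
is inadmissible for every $n\ge1$ for which it is defined.
\end{lemma}

\begin{proof}
Let $u$ be a symmetric function of $n$ observations. Given $n+1$ observations,
let $u_i$ be its value when the $i$th is omitted, and let $\bar u$ be the mean of
the $u_i$. Put
\[
Pu(x)=\int\bar u(x,y)\,\hat p_n(y\mid x)\dd y .
\]
Since $m_{n+1}$ is symmetric, $\langle Pu,v\rangle=\int\bar u\bar v\,m_{n+1}$,
where the inner product is that of $L^2(m_n)$. So $P$ is a Markov operator and a
contraction on the symmetric functions in $L^2(m_n)$. Let $u$ be a bounded
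function of this kind and $U(\theta)=E_\theta u$. Expanding $\bar u^2$, then using
the Efron--Stein and Cram\'er--Rao inequalities, gives
\[
\langle u-Pu,u\rangle=\frac n{2(n+1)}\int E_\theta(u_1-u_2)^2\dd\pi
\ge\frac1{n+1}\int\Var_\theta(u)\dd\pi
\ge\frac{\norm{\nabla U}_2^2}{n(n+1)} .
\]
Also $U\in L^2(\pi)$ by Jensen's inequality. By completeness $U$ is a limit of
$C_c^\infty$ functions in the Sobolev norm, so \eqref{eq:transient} applies to it.
Let $F(x)$ be the posterior mean of $f$. It is symmetric, positive, bounded and
$m_n$-integrable, and $\langle F,u\rangle=\int fU\dd\pi$. Hence
$\langle F,u\rangle^2\le C\langle u-Pu,u\rangle$.

Apply this to $W_N=\sum_{j<N}P^jF$. Since $W_N-PW_N\le F$, we get
$\langle F,W_N\rangle\le C$. Thus $W=\sum_{j\ge0}P^jF$ is finite almost everywhere,
and $PW=W-F<W$. Now take $u=2-(1+W)^{-1}$. Then $1\le u\le2$, and $Pu<u$ almost
everywhere by Jensen's inequality. The predictive density
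$q=\hat p_n\,\bar u/Pu$ satisfies
\[
E_\theta\log\frac q{\hat p_n}=E_\theta\log\bar u-E_\theta\log Pu
\ \ge\ E_\theta\log u-E_\theta\log Pu>0
\]
for every $\theta$, because each $u_i$ has the law of $u$. So $q$ dominates
$\hat p_n$, unless $R(\cdot,\hat p_n)\equiv\infty$. In that case any fixed
$p_{\theta_0}$ dominates it.
\end{proof}

\begin{lemma}[admissibility]\label{lem:adm}
Let $T\ge0$ be a statistic of one observation, and let $\rho\ge0$ be a continuous
function on $\Theta$ with compact sublevel sets. Suppose that for some $c>0$ and
$\theta_0\in\Theta$, uniformly in $\theta$ and $R\ge2$,
\begin{equation}\label{eq:hyp}
E_\theta e^{c\abs{T-\rho(\theta)}}\lesssim1,\qquad
\KL(p_\theta\,\|\,p_{\theta_0})\lesssim1+\rho(\theta)^2,\qquad
\pi\{\rho\le R\}\lesssim R^2\log R .
\end{equation}
Then the Fisher manifold is complete and parabolic, and $\hat p_n$ is defined and
admissible for every $n\ge1$.
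\end{lemma}

\begin{proof}
The variance of $T$ is bounded. By the Cram\'er--Rao inequality, applied to
truncations of $T$, the function $E_\theta T$ is Lipschitz for $\dist$. It differs
from $\rho$ by a bounded amount. Hence the ball of radius $r$ about $\theta_0$
lies in $\{\rho\le C(1+r)\}$, which gives completeness and parabolicity. Evaluate
$T$ at the first observation. Then
\[
\int_{\{T\le R\}}m_n=\int P_\theta(T\le R)\dd\pi
\lesssim e^{cR}\int e^{-c\rho}\dd\pi<\infty ,
\]
so $\hat p_n$ is defined.

Let $L(t)=\log(e+t)$ and $\phi(t)=L(t)^a+\varepsilon t$, where $a,\varepsilon>0$
and $a+\varepsilon\le\min(1,c/2)$. The prior $G=e^{-\phi(\rho)}\pi$ is finite.
Write $m_G$ for its marginal on $n$ observations and $\hat p_G$ for its predictive
density. For every $q$,
\begin{equation}\label{eq:bayes}
\int R(\theta,q)\dd G=\int R(\theta,\hat p_G)\dd G+\mathcal R(q),\qquad
\mathcal R(q)=\int\KL(\hat p_G\,\|\,q)\,m_G .
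\end{equation}
The Bayes risk of $\hat p_G$ is finite, as the choice $q=p_{\theta_0}$ shows.

Consider the two finite measures on $(\theta,x,y)$ obtained by multiplying the
joint measure under $\pi$ by $e^{-\phi(\rho)}$ and by $e^{-\phi(T)}$. Their
conditional densities of $y$ given $x$ are $\hat p_G$ and $\hat p_n$. The
divergence $\int(\alpha\log(\alpha/\beta)-\alpha+\beta)$ is nonnegative, obeys the
chain rule, and decreases when $\theta$ is integrated out. Therefore, with
$s=\phi(T)-\phi(\rho)$,
\[
\mathcal R(\hat p_n)\le\int e^{-\phi(\rho)}E_\theta(s-1+e^{-s})\dd\pi .
\]
We have $\phi'\le c/2$ and $\phi'(t)\le\phi'(\rho)(1+\abs{t-\rho})^2$. Hence
\[
s-1+e^{-s}\le s^2e^{\abs s}\le\phi'(\rho)^2(1+\abs{T-\rho})^6e^{c\abs{T-\rho}/2}.
\]
The function $\phi'^2e^{-\phi}$ is decreasing, so \eqref{eq:hyp} gives, uniformly
in $a$ and $\varepsilon$,
\begin{align*}
\mathcal R(\hat p_n)&\lesssim\phi'(0)^2+\int_0^\infty\phi'^2e^{-\phi}(e+t)L\dd t\\
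&\lesssim(a+\varepsilon)^2+a^2\int_1^\infty L^{2a-1}e^{-L^a}\dd L
+\varepsilon^2\int_0^\infty e^{-\varepsilon t}(e+t)\,Le^{-L^a}\dd t .
\end{align*}
The middle term is at most $a$. For fixed $a$ the last tends to $0$ with
$\varepsilon$, since $Le^{-L^a}\to0$ as $t\to\infty$. So $\mathcal R(\hat p_n)$
can be made arbitrarily small.

If $R(\cdot,q)\le R(\cdot,\hat p_n)$, then $\mathcal R(q)\le\mathcal R(\hat p_n)$
by \eqref{eq:bayes}. Pinsker's inequality then gives
$\int\norm{q-\hat p_n}_{L^1}^2m_G\le8\mathcal R(\hat p_n)$. Every $G$ is at least
$e^{-L(\rho)-\rho}\pi$, so $q=\hat p_n$ almost everywhere.
\end{proof}

\section{Three experiments always suffice}\label{sec:three}

\begin{theorem}[the universal threshold]\label{thm:A}
A product of $k$ exponential families, of total dimension $d$, has a shrinkage
prior in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em,itemsep=1pt]
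\item $k\ge3$;
\item $k=2$, both families are log-concave, and $d\ge4$.
\end{enumerate}
If moreover the factors are complete, as log-concave families always are, then
$\hat p_n$ is inadmissible for every $n$ for which it is defined.
\end{theorem}

Part (a) is false for general Riemannian factors, since a product of complete
manifolds of finite volume is parabolic. We have to show that an exponential
family cannot become thin at infinity.

\subsection{Exponential families have no cusps}
We use Gromov's filling radius inequality \cite[Thm.~1.2.A]{gromov1983}. Let $Z$
be a closed connected oriented Riemannian manifold of dimension $d-1\ge1$,
embedded isometrically in $L^\infty(Z)$ by its distance functions. Then its
fundamental class vanishes in the $r$-neighbourhood of $Z$, for
$r=C_d\area(Z)^{1/(d-1)}$. The following lemma comes from Gromov's method of
extending a map one simplex at a time; compare \cite{greenepetersen1992}.

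\begin{lemma}[a small enclosing simplex]\label{lem:simplex}
Let a convex open set $\Theta\subset\R^d$, $d\ge2$, carry any Riemannian metric.
Every point $\theta_0$ of a domain $\Omega$ is a convex combination of points
$\xi_0,\dots,\xi_d\in\partial\Omega$ with
\[
\dist(\xi_i,\xi_j)\le C_d\area(\partial\Omega)^{1/(d-1)} .
\]
\end{lemma}

\begin{proof}
The winding numbers about $\theta_0$ of the components of $\partial\Omega$ add up
to one. So some component $Z$ is not null-homologous in
$\R^d\setminus\{\theta_0\}$. Give $Z$ its induced metric, and let $z$ be a singular
fundamental cycle. It bounds a singular chain in the $r$-neighbourhood of $Z$ in
$L^\infty(Z)$. Subdivide until all simplices have diameter less than
$\varepsilon\le r$.

To each vertex assign a point of $Z$ within distance $r$, leaving the vertices in
$Z$ fixed. Replace each simplex by the affine simplex of $\R^d$ with the assigned
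vertices, whose mutual distances are at most $3r$. This operation commutes with
the boundary. For small $\varepsilon$ the straight-line homotopy shows that the
image of $z$ is homologous to $z$ in $\R^d\setminus\{\theta_0\}$. It cannot bound
there, so one of the affine $d$-simplices contains $\theta_0$.
\end{proof}

For each family fix $\theta_0\in\Theta$ and concentric Euclidean balls
$B\Subset B'\Subset\Theta$ about it. Fix also $0\le f\in C_c^\infty(B')$ with
$\int f\dd\pi=1$, and write $f(u)=\int fu\dd\pi$.

\begin{proposition}[no cusps]\label{prop:cusp}
In every exponential family, for every domain $\Omega$ and every $\theta\in\Omega$,
\begin{equation}\label{eq:area}
\area(\partial\Omega)\ \ge\ c_d\,H(\theta,\partial\Omega)^{d-1}.
\end{equation}
Consequently
\begin{equation}\label{eq:nash}
f(u)^2\lesssim\norm u_2\norm{\nabla u}_2\qquad(u\in C_c^\infty(\Theta)).
\end{equation}
In particular, if the Fisher manifold is complete, the Jeffreys prior is improper.
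\end{proposition}

\begin{proof}
For $d=1$, \eqref{eq:area} is trivial. For $d\ge2$ write
$\theta=\sum_i t_i\xi_i$ as in Lemma~\ref{lem:simplex}. The geometric mean
$\gamma=\prod_ip_{\xi_i}^{t_i/2}$ lies pointwise between the least and the greatest
of the $\sqrt{p_{\xi_i}}$. Hence
\[
\norm{\gamma-\sqrt{p_{\xi_0}}}_{L^2}\le\sqrt d\,\max_iH(\xi_0,\xi_i).
\]
In an exponential family $\sqrt{p_\theta}=\gamma/\norm\gamma_{L^2}$. This
normalization moves $\gamma$ by $\abs{1-\norm\gamma_{L^2}}$, which is at most
$\norm{\gamma-\sqrt{p_{\xi_0}}}_{L^2}$. Thus
$H(\theta,\xi_0)\le\sqrt d\,\max_i\dist(\xi_0,\xi_i)$, and \eqref{eq:area} follows.

The affinity
\[
\int\sqrt{p_\theta p_{\theta_0}}\dd\nu
=\exp\Bigl(\psi\bigl(\tfrac{\theta+\theta_0}2\bigr)-\tfrac12\psi(\theta)-\tfrac12\psi(\theta_0)\Bigr)
\]
strictly decreases along rays from $\theta_0$, because $\psi$ is strictly convex.
So $H(\theta_0,\cdot)$ is bounded away from zero outside $B$. By \eqref{eq:area},
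$\area(\partial\Omega)\gtrsim1$ for all domains $\Omega\supset B$.

Let $\chi\in C_c^\infty(B')$ take values in $[0,1]$ and equal $1$ on $B$. Put
$w=u^2$ and $v=\chi f(w)+(1-\chi)w$. For almost every $t\in(0,f(w))$ the set
$\{v>t\}$ is a domain containing $B$. The coarea formula and the Poincar\'e
inequality on $B'$ give
\[
f(w)\lesssim\norm{\nabla v}_1\lesssim\norm{\nabla w}_1+\int_{B'}\abs{w-f(w)}\dd\pi
\lesssim\norm{\nabla w}_1\le2\norm u_2\norm{\nabla u}_2 .
\]
Since $f(u)^2\le f(w)$, this is \eqref{eq:nash}. On a complete manifold of finite
volume, cut-off functions tending to $1$ would contradict it.
\end{proof}

\subsection{The logarithmic gain for log-concave families}
A centred log-concave random variable satisfies
$\abs{E\xi^3}\le2(E\xi^2)^{3/2}$ \cite{bubeckeldan2019}. So in a log-concave family
$\abs{D^3\psi(v,v,v)}\le2\abs v_\theta^3$. Integrable log-concave functions decay
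exponentially, so $\{\psi<\infty\}$ is open, and $\psi\to\infty$ at its boundary by
Fatou's lemma. Thus $\psi$ is self-concordant, with the following consequences
\cite[Section~2.1]{nesterov1994}.

First, $\abs{D^3\psi(v,w,w)}\le2\abs v_\theta\abs w_\theta^2$, so the norm
$\abs\cdot_\theta$ changes by a factor at most $e^r$ along a path of length $r$.
Second, if $\abs{\theta'-\theta}_\theta=t<1$, then $\theta'\in\Theta$ and the norms
at $\theta$ and $\theta'$ differ by a factor at most $(1-t)^{-1}$. In particular
the manifold is complete.

\begin{proposition}[necks widen logarithmically]\label{prop:log}
In a log-concave family, every domain containing a geodesic ball of radius $R\ge3$
has $\area(\partial\Omega)\ge c_d(\log R)^{d-1}$. Consequently, uniformly in
$R\ge3$,
\begin{equation}\label{eq:lognash}
f(u)^2\lesssim R^2\norm{\nabla u}_2^2+(\log R)^{1-d}\norm u_2\norm{\nabla u}_2
\qquad(u\in C_c^\infty(\Theta)).
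\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the area bound.} We may take $d\ge2$. Apply Lemma~\ref{lem:simplex}
to the centre $\theta$ of the ball, and let $r=\max_i\dist(\xi_0,\xi_i)$. Put
\[
\beta(\xi)=\psi(\xi)-\psi(\xi_0)-D\psi(\xi_0)\cdot(\xi-\xi_0).
\]
Integrate along a shortest path from $\xi_0$ to $\xi_i$. This shows that
$\xi_i-\xi_0$ has norm at most $e^r$ at $\xi_0$, and that
$D\psi(\xi_i)-D\psi(\xi_0)$ has dual norm at most $e^r$ there. Their pairing
bounds $\beta(\xi_i)$. By convexity, $\beta(\theta)\le e^{2r}$.

Restrict $\beta$ to the segment from $\xi_0$ to $\theta$. Let primes denote
derivatives in the affine parameter, and let $s$ be arc length. The function
$\lambda=\mathrm d\beta/\mathrm ds=\beta'/\sqrt{\beta''}$ vanishes at $s=0$, and
\[
\frac{\mathrm d\lambda}{\mathrm ds}=1-\frac{\lambda\beta'''}{2(\beta'')^{3/2}}\ge1-\lambda .
\]
Hence $\lambda\ge1-e^{-s}$ and $\beta\ge s-1$. It follows that
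$R\le\dist(\theta,\xi_0)\le1+e^{2r}$. With the bound on $r$ from
Lemma~\ref{lem:simplex}, this is the first assertion.

\emph{Step 2: smoothing.} Let $\kappa$ be smooth and vanish on
$[\frac1{16},\infty)$, with $\int_{\R^d}\kappa(\abs z^2)\dd z=1$. Put
\[
v(\theta)=\int u(\xi)\,\kappa(\abs{\xi-\theta}_\theta^2)\sqrt{\det g_\theta}\dd\xi .
\]
The kernel has integral one and is supported in the ellipsoid
$E(\theta)=\{\xi:\abs{\xi-\theta}_\theta\le\frac14\}$. By self-concordance, the
kernel and its gradient in $\theta$ are $O(\sqrt{\det g_\theta})$. The Euclidean
Poincar\'e inequality on $E(\theta)$ therefore gives
\[
v(\theta)^2\lesssim\int_{E(\theta)}u^2\dd\pi,\qquad
\abs{\nabla v(\theta)}^2\lesssim\int_{E(\theta)}\abs{\nabla u}^2\dd\pi .
\]
If $\xi\in E(\theta)$ then $\abs{\theta-\xi}_\xi\le\frac13$, which confines
$\theta$ to a set of bounded volume and diameter. Thus $v\in C_c^\infty(\Theta)$ and
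\[
\norm v_2\lesssim\norm u_2,\qquad
\norm{\nabla v}_2+\norm{\nabla v}_\infty\lesssim\norm{\nabla u}_2 .
\]
The Poincar\'e inequality on the convex hull of $B'\cup E(\theta_0)$ gives
$\abs{v(\theta_0)-f(u)}\lesssim\norm{\nabla u}_2$.

\emph{Step 3: conclusion.} On the geodesic ball of radius $R$ about $\theta_0$ we
now have $\abs{v-f(u)}\le CR\norm{\nabla u}_2$. If
$\abs{f(u)}\le2CR\norm{\nabla u}_2$, then \eqref{eq:lognash} holds. Otherwise
$v^2\ge f(u)^2/4$ on that ball. The coarea formula and Step~1 then give
\[
f(u)^2(\log R)^{d-1}\lesssim\norm{\nabla(v^2)}_1\lesssim\norm u_2\norm{\nabla u}_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}
Let $d_i$ be the dimension of the $i$th factor and $f_i$ the function fixed above
for it. Let $\mathcal L_i$ be the Friedrichs extension of $-\Delta_g$ on that
factor. Put
\[
u=1_{[0,\lambda]}(\mathcal L_i)f_i,\qquad\sigma_i(\lambda)=\norm u_2^2 .
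\]
Then $f_i(u)=\sigma_i(\lambda)$ and $\norm{\nabla u}_2^2\le\lambda\sigma_i(\lambda)$.
Inequalities \eqref{eq:nash} and \eqref{eq:lognash} extend by density to the form
domain, which contains $u$. The first gives
$\sigma_i(\lambda)\lesssim\lambda^{1/2}$. For a log-concave factor the second, with
$R=\lambda^{-1/8}$, gives
\[
\sigma_i(\lambda)\lesssim\lambda^{1/2}\bigl(\log(1/\lambda)\bigr)^{1-d_i}
\qquad(\lambda\to0).
\]

On the product let $f=f_1\otimes\dots\otimes f_k$, and let $\mathcal L$ be the sum
of the commuting operators $\mathcal L_i$. The spectral measure of $f$ is the
convolution of those of the $f_i$. Its distribution function $\sigma$ is therefore
bounded by $\prod_i\sigma_i$. As $\lambda\to0$ this is $O(\lambda^{3/2})$ in
case~(a) and $O(\lambda/\log^2(1/\lambda))$ in case~(b). In both cases
\[
\norm{\mathcal L^{-1/2}f}_2^2=\int_0^\infty\frac{\sigma(\lambda)}{\lambda^2}\dd\lambda<\infty .
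\]
For $u\in C_c^\infty$ we have $\norm{\mathcal L^{1/2}u}_2=\norm{\nabla u}_2$, so the
Cauchy--Schwarz inequality yields \eqref{eq:transient}. The last assertion is
Lemma~\ref{lem:inadm}. \qed

\section{Exponential families with no shrinkage prior}\label{sec:examples}

\subsection{The construction}
The \emph{axial family} $\mathcal A_d$ is generated by the law of a standard normal
variable placed on a uniformly chosen coordinate axis of $\R^d$. Thus
\[
\psi(\theta)=\log\Bigl(\frac1d\sum_{j=1}^de^{\theta_j^2/2}\Bigr).
\]
The \emph{cubical family} $\mathcal C_d$ has Lebesgue densities proportional to
\[
\exp\bigl(\theta\cdot x-\tfrac12\norm x_\infty^2\bigr),
\]
and is log-concave. Both have $\Theta=\R^d$, and both are the normal location
family when $d=1$. For large $\theta$ an observation determines the norm of
$\theta$ up to a bounded error, as in the normal model. Unlike a normal
observation, it distinguishes only a few directions.

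\begin{theorem}[sharpness]\label{thm:B}
Consider any of the models
\[
\mathcal A_d\ \ (d\ge1),\qquad
\mathcal A_{d_1}\times\mathcal A_{d_2}\ \ (d_1,d_2\ge1),\qquad
\mathcal C_d\ \ (d\ge1),\qquad
\mathcal C_{d_1}\times\mathcal C_{d_2}\ \ (d_1+d_2\le3).
\]
Its Fisher manifold is complete and parabolic, so it has no shrinkage prior. Its
Jeffreys prior is improper, and $\hat p_n$ is defined and admissible for every
$n\ge1$.
\end{theorem}

\begin{proof}
We verify \eqref{eq:hyp} with $\theta_0=0$. Both base measures are symmetric, so
$\psi$ is least at $0$ and $\KL(p_\theta\,\|\,p_0)\le\theta\cdot E_\theta X$.

\emph{Step 1: the axial family.} Take $\rho=\norm\theta_\infty$ and $T=\norm X_1$.
Under $\theta$, the axis $J$ equals $j$ with probability $q_j$ proportional to
$e^{\theta_j^2/2}$, and then $X_j\sim N(\theta_j,1)$. We have
\begin{equation}\label{eq:q}
q_j\le e^{-(\rho^2-\theta_j^2)/2}\le e^{-\rho(\rho-\abs{\theta_j})/2}
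\le e^{-(\rho-\abs{\theta_j})^2/2}.
\end{equation}
Since $\abs{T-\rho}\le\abs{X_J-\theta_J}+(\rho-\abs{\theta_J})$, the first
condition of \eqref{eq:hyp} holds. The second follows from
$\theta\cdot X\le\rho T$.

The covariance matrix of $X$ is $\operatorname{diag}(q_j(1+\theta_j^2))-bb^{\mathsf T}$
with $b_j=q_j\theta_j$. Hence
\[
\det g=\Bigl(\prod_jq_j(1+\theta_j^2)\Bigr)\sum_j\frac{q_j}{1+\theta_j^2}.
\]
With $s=\rho^2-\theta_j^2$, the $j$th term of the sum is at most
$e^{-s/2}(1+s)/(1+\rho^2)$. So by \eqref{eq:q},
\[
\sqrt{\det g}\lesssim(1+\rho)^{d-1}\prod_je^{-\rho(\rho-\abs{\theta_j})/4}.
\]
Integrate over a face of the cube $\{\norm\theta_\infty=\rho\}$. Each of the $d-1$
free coordinates contributes at most $\min(2\rho,8/\rho)\lesssim(1+\rho)^{-1}$.
Therefore
\begin{equation}\label{eq:axial}
\pi\{\rho\le R\}\lesssim R .
\end{equation}

\emph{Step 2: the cubical family.} Take $\rho=\norm\theta_1$ and
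$T=\norm X_\infty$. By symmetry assume $\theta_1\ge\dots\ge\theta_d\ge0$. Introduce
a variable $\tau$ such that $(X,\tau)$ has density proportional to
\[
e^{\theta\cdot x}\,t\,e^{-t^2/2}\,1\{\norm x_\infty\le t\}.
\]
This gives $X$ the required law. The density of $\tau$ is proportional to
$te^{-t^2/2}\prod_i\sinh(\theta_it)/\theta_i$, where a factor with $\theta_i=0$ is
read as $t$. Its logarithm has second derivative at most $-1$. So if $t_0$ is the
mode, $\abs{\tau-t_0}$ is stochastically dominated by the modulus of a standard
normal variable. The mode satisfies
\[
t_0=\frac1{t_0}+\sum_i\theta_i\coth(\theta_it_0).
\]
Since $1\le\coth z\le1+1/z$, we get $0\le t_0-\rho\le(d+1)/t_0$, and hence
$\abs{t_0-\rho}\le\sqrt{d+1}$.

Given $\tau$, the variable $Y_i=\tau-X_i$ has density proportional to
$e^{-\theta_iy}$ on $[0,2\tau]$. It is therefore at most $2\tau$, and is
stochastically dominated by an exponential variable of rate $\theta_i$. Thus
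\[
E_\theta Y_i^2\lesssim\min\bigl(\theta_i^{-2},(1+\rho)^2\bigr).
\]
Either $\rho\le1$ or $\theta_1\ge1/d$, so $Y_1$ has an exponential moment bounded
uniformly in $\theta$. Since $\tau-Y_1\le T\le\tau$, the first condition of
\eqref{eq:hyp} holds. The second again follows from $\theta\cdot X\le\rho T$.

The vector $(X_1,X_2-X_1,\dots,X_d-X_1)$ has the same covariance determinant as
$X$. Here $\Var_\theta X_1\lesssim1$ and $X_i-X_1=Y_1-Y_i$. Hadamard's inequality
gives
\[
\sqrt{\det g}\lesssim\prod_{i=2}^d\min(\theta_i^{-1},1+\rho).
\]
Integrating, for $R\ge2$,
\begin{equation}\label{eq:cubical}
\pi\{\rho\le R\}\lesssim R(\log R)^{d-1}.
\end{equation}

\emph{Step 3: conclusion.} For a product, add the two statistics $T$ and the two
functions $\rho$. The first two conditions of \eqref{eq:hyp} persist, and the
bounds \eqref{eq:axial} or \eqref{eq:cubical} multiply. In every listed case the
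result is $O(R^2\log R)$. Lemma~\ref{lem:adm} applies, and the Jeffreys prior is
improper by Proposition~\ref{prop:cusp}.
\end{proof}

\subsection{The growth of spheres does not decide}
The examples above are parabolic because they grow slowly. The wall prior of
\cite[Section~5.1]{roshka2026} is parabolic in spite of fast growth. Its
counterpart among exponential families is a statistical version of Greene's
parabolic surface of exponential growth; see \cite{varopoulos1983}.

\begin{proposition}[exponential growth without shrinkage]\label{prop:banana}
The exponential family generated by the measure
$\exp(-\frac12(x_2-x_1^2)^2)\dd x$ on $\R^2$ has a complete parabolic Fisher
manifold. Its geodesic circles of large radius $r$ about a suitable point have
length $\gtrsim e^{r/3}$.
\end{proposition}

\begin{proof}
The natural parameters are $\theta=(2b\mu,-b)$ with $b>0$ and $\mu\in\R$. The
variables $X_1\sim N(\mu,1/(2b))$ and $X_2-X_1^2\sim N(-b,1)$ are independent, so
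\[
g=2b\,\mathrm d\mu^2+\Bigl(1+\frac1{2b^2}\Bigr)\mathrm db^2 .
\]
Both $b=0$ and $b=\infty$ are at infinite distance, and $g$ is comparable to the
Euclidean metric when $b$ stays in a compact interval. So $g$ is complete. Define
$y(b)$ by $g=2b(\mathrm d\mu^2+\mathrm dy^2)$. Then $y'\asymp b^{-3/2}$ near $0$ and
$y'\asymp b^{-1/2}$ near $\infty$, so $y$ ranges over $\R$. The surface is
conformally the plane, hence parabolic.

For $\abs\mu\le M$ and $M\ge1$, join $(0,1)$ to $(\mu,1)$ in the $(\mu,b)$ plane by
descending to $b=M^{-2}$, crossing and returning. The length is at most
$4+3\log M$. So the ball of radius $r$ about $(0,1)$ contains $[-M,M]\times\{1\}$
with $M=e^{(r-5)/3}$. Its boundary meets every ray $\{\mu\}\times(1,\infty)$ with
$\abs\mu\le M$, and $g\ge\mathrm d\mu^2$ there. Its length is therefore at least
$2M$.
\end{proof}

\section{When the dimension decides}\label{sec:projective}

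A continuous family of seminorms $N(\theta,\cdot)$ on a convex open set is
\emph{projective} if the $N$-lengths of straight segments satisfy the triangle
inequality. Equivalently, straight segments are shortest paths. The description of
such metrics is Hilbert's fourth problem \cite{pogorelov1979}. The property is
preserved by sums and by pull-back under affine maps. We call a model
\emph{projective} if, in some smooth parametrization by a convex open set,
\[
N(\theta,v)\le\abs v_\theta\le K\,N(\theta,v)
\]
for a projective $N$ and a constant $K$. Products and affine submodels of
projective models are projective.

\begin{theorem}[Stein's threshold for projective models]\label{thm:C}
In a projective model of dimension $d\ge2$, every domain satisfies
\begin{equation}\label{eq:iso}
\pi(\Omega)^{(d-1)/d}\le C_dK^{d-1}\area(\partial\Omega).
\end{equation}
If $d\ge3$, the model has a shrinkage prior. If it is also complete, then
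$\hat p_n$ is inadmissible for every $n$ for which it is defined.
\end{theorem}

For Riemannian domains whose geodesics all minimize up to the boundary, an
inequality like \eqref{eq:iso} is due to Croke \cite{croke1980}. We have no
information on the geodesics of $g$. The proof instead combines the Crofton formula
for projective metrics \cite{alvarezfernandes1998} with the ham sandwich argument
that Gromov and Guth use to bound widths from below \cite{guth2009}.

\begin{proof}
\emph{Step 1: smoothing.} Fix a convex open set $\Theta'$ with
$\Omega\Subset\Theta'\Subset\Theta$. Average $N(A\theta+b,Av)$ against a smooth
probability density on the affine group, concentrated near the identity. Then add
a small multiple of the Euclidean norm. The result is projective on $\Theta'$ and
within a factor $2$ of $N$ there. It is smooth for $v\ne0$, because the affine
group acts transitively on such pairs $(\theta,v)$. Its unit spheres have positive
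curvature. We use it in place of $N$.

\emph{Step 2: a measure on lines.} On $\Theta'\times S^{d-1}$ consider the form
$\alpha=\partial_vN(\theta,v)\cdot\mathrm d\theta$. Straight lines solve the
Euler--Lagrange equation of $N$. Together with homogeneity in $v$, this says that
the vector field $v\cdot\partial_\theta$ lies in the kernel of $\mathrm d\alpha$. So
$\mathrm d\alpha$ descends to the $(2d-2)$-dimensional manifold of oriented lines
meeting $\Theta'$. There it defines an absolutely continuous measure
$\Lambda=\abs{(\mathrm d\alpha)^{d-1}}$.

Let $S\subset\Theta'$ be a smooth hypersurface. Map $(\theta,v)\in S\times S^{d-1}$
to the restriction of $\partial_vN(\theta,v)$ to $T_\theta S$. This map pulls the
canonical one-form of $T^*S$ back to $\alpha$. It takes each of the two open
hemispheres cut out by $T_\theta S$ bijectively onto the open dual unit ball of
$N|_{T_\theta S}$. By the area formula, $\int\#(\ell\cap S)\dd\Lambda(\ell)$ is
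therefore $2(d-1)!$ times the symplectic volume of the bundle of these balls.
Comparing $N$ with $g$,
\begin{equation}\label{eq:crofton}
c_dK^{1-d}\area(S)\le\int\#(\ell\cap S)\dd\Lambda(\ell)\le C_d\area(S).
\end{equation}

Every line that meets $\Omega$ meets $\partial\Omega$. So these lines have measure
at most $C_d\area(\partial\Omega)$. Let $S$ be the part in $\Omega$ of a regular
level set of a polynomial of degree $D$. Almost every line meets $S$ at most $D$
times. By \eqref{eq:crofton},
\begin{equation}\label{eq:upper}
\area(S)\le C_dK^{d-1}D\,\area(\partial\Omega).
\end{equation}

\emph{Step 3: a polynomial with a large level set.} For small $r$, the domain
$\Omega$ contains $J\ge c_d\pi(\Omega)r^{-d}$ disjoint geodesic balls of radius
$r$, each $2$-bi-Lipschitz to a Euclidean ball. By the polynomial ham sandwich
theorem \cite{stonetukey1942}, some nonzero polynomial of degree $D\le C_dJ^{1/d}$
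is positive on half the volume of each ball and negative on the other half. Choose
a regular value so close to $0$ that each side of its level set $S$ contains a
third of each ball. The relative isoperimetric inequality in a ball gives
$\area(S)\ge c_dJr^{d-1}$. With \eqref{eq:upper} this yields
\[
(Jr^d)^{(d-1)/d}\le C_dK^{d-1}\area(\partial\Omega),
\]
which proves \eqref{eq:iso}.

\emph{Step 4: conclusion.} By the coarea formula, \eqref{eq:iso} gives
$\norm u_{d/(d-1)}\lesssim\norm{\nabla u}_1$. For $d\ge3$ apply this to
$\abs u^{2(d-1)/(d-2)}$, to obtain $\norm u_{2d/(d-2)}\lesssim\norm{\nabla u}_2$.
This implies \eqref{eq:transient}. The last assertion is Lemma~\ref{lem:inadm}.
\end{proof}

\begin{corollary}[regression, Gaussian models, convex bodies]\label{cor:models}
The following models are projective, and so have a shrinkage prior whenever
$d\ge3$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt]
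\item Finitely many independent responses, the $i$th from an arbitrary
one-parameter model with parameter $a_i\cdot\theta+b_i$, where the $a_i$ span
$\R^d$. This includes generalized linear models with known dispersion and any
diffeomorphic link.
\item Centred Gaussian models whose covariance matrix, or whose precision matrix,
is an injective affine function $A(\theta)$, with
$\Theta=\{\theta:A(\theta)\text{ is positive definite}\}$. This includes the
graphical model of any undirected graph.
\item The exponential family generated by Lebesgue measure on a convex body in
$\R^d$.
\end{enumerate}
In \textup{(ii)} and \textup{(iii)} the manifold is complete, so for $d\ge3$ the
density $\hat p_n$ is inadmissible whenever it is defined.
\end{corollary}

\begin{proof}
(i) Here $\abs v_\theta^2=\sum_iI_i(a_i\cdot\theta+b_i)(a_i\cdot v)^2$, where $I_i$
is the information of the $i$th response. So $\abs v_\theta$ is comparable to
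$\sum_iI_i^{1/2}\abs{a_i\cdot v}$. Each summand is an affine pull-back of a metric
on an interval, and is therefore projective.

For the other two cases we use Hilbert's metric on a convex open set containing
no line. Its norm is $1/t_++1/t_-$, where $t_\pm\in(0,\infty]$ are the times at
which $\theta\pm tv$ leaves the set. It is projective \cite{pogorelov1979}.

(ii) Let $\lambda_j$ be the eigenvalues of $A^{-1/2}(D_vA)A^{-1/2}$. In either
parametrization $\abs v_\theta^2=\frac12\sum_j\lambda_j^2$, while
$\max(1/t_+,1/t_-)=\max_j\abs{\lambda_j}$. So the Fisher and Hilbert norms are
comparable. The manifold is closed in the complete manifold of all positive
definite matrices, hence complete.

(iii) The mean parameter ranges over the interior of the body. In that
parametrization $g$ is the Hessian of the Legendre transform of $\psi$, which
Bubeck and Eldan \cite{bubeckeldan2019} proved to be a self-concordant barrier for
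the body. The Hessian norm of such a barrier is comparable to
$\max(1/t_+,1/t_-)$ \cite[Prop.~2.3.2]{nesterov1994}. The family is log-concave,
hence complete.
\end{proof}

\begin{remark}
If $A$ in (ii) is linear, the threshold is exact for each individual model. For
$d\le2$ the set $\Theta$ is then linearly equivalent to a half-line or a quadrant.
In logarithmic coordinates its Hilbert norm is comparable to the Euclidean norm, so
the manifold is parabolic.
\end{remark}

\section{Discussion}\label{sec:discussion}

For $d$ normal means, $d$ is both the number of parameters and the number of
independent experiments. In general exponential families the two counts come
apart, and it is the second that forces the Stein effect for the Jeffreys prior.
Each experiment contributes at least one dimension at infinity
(Proposition~\ref{prop:cusp}), and the axial family contributes only one. A
log-concave experiment contributes a further logarithm for each additional
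parameter (Proposition~\ref{prop:log}), and the cubical family contributes no more.
Two such logarithms make a plane transient, which is why the number four appears
in Theorem~\ref{thm:A}(b).

Three questions are not settled here. The first is whether every infinitely
divisible exponential family of dimension at least three is non-parabolic. When
the L\'evy measure has finite support, the metric has the form in
Corollary~\ref{cor:models}(i) and the answer is yes. We have no proof in general.
The second concerns incomplete manifolds, where our conclusion is only the
asymptotic improvement \eqref{eq:komaki}. A proper Jeffreys prior, as in logistic
regression, shows that Lemma~\ref{lem:inadm} needs some hypothesis, and we do not
know the weakest one. The third is constructive. The shrinkage priors obtained
here are Green potentials, and closed forms would be useful even for graphical
models.

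\end{document}
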